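# Adaptive Sampling and the Theory-to-Practice Gap for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the theory-to-practice gap narrows when a learner may choose its sample points after seeing earlier values. We consider functions on $[0,1]^d$ that ReLU networks of bounded depth approximate at rate $\alpha$, with error measured in $L^p$. For even depth at least four and $d\ge3$, we determine the exact convergence rate of randomized adaptive methods, for all $\alpha$ and $p$. For every depth at least four and every $d\ge2$, such methods converge strictly faster than all non-adaptive methods and all deterministic ones, in a range of $p$ that includes $p=2$ when $\alpha>1/2$. They also attain the upper bound of Grohs, Lanthaler and Trautner once $p$ exceeds a threshold that is independent of $d$. Our method learns from its own mistakes to sample according to a Monge–Ampère measure of the unknown network.

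## 1 Introduction

In scientific applications of deep learning, training data often come from a simulation or an experiment, and the learner decides where to collect them. It is then natural to alternate between fitting a network and choosing new sample points, as is done for example in [1]. We study how much such a strategy can gain when all that is known about the target is that networks approximate it well.

**The Theory-to-Practice Gap.** Let $U$ be the set of functions on $[0,1]^d$ that can be approximated uniformly within $n^{-\alpha}$ by ReLU networks with $n$ bounded weights and depth at most $\ell^*$. Grohs and Voigtlaender [11] showed that the best rate $\beta_*$ in terms of the number of *samples* stays bounded as $\alpha\to\infty$, and they determined it for the uniform norm. For errors in $L^p$, Grohs, Lanthaler and Trautner [10] proved
$$\beta_*\le\frac1p+\frac1d\cdot\frac{\alpha}{\alpha+\lfloor\ell^*/2\rfloor},\tag{1.1}$$
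and left open whether this bound is sharp.

In both works the sample points are fixed, possibly at random, before any value is seen. The proof of (1.1) hides a single bump between them. Adaptivity is of no use in finding one bump, so (1.1) also holds for adaptive methods, as remarked in [10]; see [3] for the uniform norm. This does not tell us whether adaptivity changes the optimal rate. That question does not seem to have been asked.

**Adaptive Sampling.** Classical results suggest that the answer is no. For linear problems on convex symmetric classes, adaptivity improves deterministic methods by at most a factor of two [9]. The first counterexamples for randomized methods were found only recently, by Heinrich [14, 15], in spaces with mixed norms; see [16] for general bounds on the possible gain.

We show that network approximation spaces also exhibit a gain. A network with bounded weights can produce many steep bumps at once, and it does so most cheaply when their positions are correlated. An adaptive learner that has found some bumps by chance can therefore predict where the others may be. To make this quantitative, we write a network as a difference of convex functions. The closest work in this direction is that of Bonito et al. [4], who found the deterministic, non-adaptive sampling rate $\min\{2/d,\,1/p+1/d\}$ for Lipschitz convex functions.

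Our contributions, for finite depth $\ell^*\ge4$, are as follows.

- For even $\ell^*$ and $d\ge3$, we determine the exact rate of randomized adaptive methods. In the remaining cases with $d\ge2$ we give two-sided bounds.
- For all $d\ge2$ and $1/\alpha<p<d(1+\lfloor\ell^*/2\rfloor/\alpha)$, adaptivity and randomization together give a strictly better rate than either gives alone.
- Randomized adaptive methods attain (1.1) for all $p\ge4(1+\lfloor\ell^*/2\rfloor/\alpha)$. For non-adaptive methods, the factor $4$ must be replaced by at least $d$.

### 1.1 Overview

Section 2 describes the setting and states the main result, Theorem 2.1. Section 3 constructs the algorithm, and Section 4 proves the hardness results. Section 5 discusses what remains open. An entropy estimate and an interpolation lemma are proved in the appendices.

### 1.2 Notation

We write $|x|$ and $|x|_1$ for the Euclidean and $\ell^1$ norms, $B(y,\delta)$ for a closed ball, $|E|$ for Lebesgue measure and $\#X$ for cardinality. We set $\sigma(t)=\max\{t,0\}$, and $w^\pm=\sigma(\pm w)$ for a number $w$. Constants $C,c>0$ may depend on $d,\alpha,\ell,p$ and on any fixed cube under consideration. The symbol $\tilde O$ hides a fixed power of a logarithm.

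A class of functions is *described by $B$ bits to accuracy $\eta$* on $\Omega$ if it is covered by $2^B$ balls of radius $\eta$ in the supremum norm on $\Omega$. Doubling the radius allows the centers to be taken in the class.

## 2 The gap for adaptive methods

### 2.1 Neural network approximation spaces

We use the definitions of [10, 11]. A network of depth $L$ is a map $\psi=T_L\circ\sigma\circ\dots\circ\sigma\circ T_1$ from $\mathbb R^d$ to $\mathbb R$, with affine $T_j$. Let $\ell:\mathbb N\to\mathbb N$ be non-decreasing, with $\ell^*=\sup_n\ell(n)$. Let $\Sigma_n$ be the set of networks of depth at most $\ell(n)$ with at most $n$ non-zero weights and biases, all of modulus at most $1$. The unit ball of the approximation space is
$$U^{\alpha,\infty}_\ell(\Omega)=\Big\{f\in C(\Omega):\ \|f\|_{L^\infty(\Omega)}\le1,\ \inf_{\psi\in\Sigma_n}\|f-\psi\|_{L^\infty(\Omega)}\le n^{-\alpha}\text{ for all }n\Big\}.$$
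Throughout, $U$ denotes either $U^{\alpha,\infty}_\ell([0,1]^d)$ or its subset $U^{\alpha,\infty}_\ell(\mathbb R^d)|_{[0,1]^d}$. All results hold for both.

### 2.2 Sample complexity

A *deterministic adaptive method* is a rule which, given the values observed so far, either requests $f$ at another point of $[0,1]^d$, or stops and returns an element $A(f)$ of $L^p=L^p([0,1]^d)$. It is *non-adaptive* if the points and their number do not depend on $f$.

A *randomized method* is a family $(A_\omega)$ of deterministic methods indexed by a probability space. For each $f\in U$, its error and its number of samples must be measurable in $\omega$. Its *cost* is the supremum over $f\in U$ of the expected number of samples, and its *error* is $\sup_{f\in U}\mathbb E\|f-A_\omega(f)\|_{L^p}$.

The *optimal rate* of a class of methods is the supremum of all $\beta$ for which cost $N$ suffices for error $O(N^{-\beta})$. We denote it by $\beta_*^{\rm ad}$ for randomized adaptive methods and by $\beta_*^{\rm det,ad}$ for deterministic adaptive methods. As in [10], $\beta_*$ refers to randomized non-adaptive methods.

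### 2.3 Main result

Put $k=\lfloor\ell^*/2\rfloor$ and $D=d(\alpha+k)$. For $0\le\kappa\le d$, define
$$\lambda(\kappa)=\min\Big\{\alpha,\ \ \frac1p+\frac{\alpha-1/p}{D-\kappa},\ \ \frac1p+\frac\alpha D\Big\}.\tag{2.1}$$
The third term is the bound (1.1).

**Theorem 2.1.** *Let $d\ge2$, $\alpha>0$, $p\in[1,\infty]$ and $4\le\ell^*<\infty$.*

*(i) If $\ell^*$ is even and $d\ge3$, then*
$$\beta_*^{\rm ad}=\lambda\Big(\frac{d+3}4\Big).$$

*(ii) In all cases $\lambda(\kappa_0)\le\beta_*^{\rm ad}\le\lambda(\frac{d+3}4)$, where $\kappa_0=\kappa_0(d,\ell^*)>\max\{1,d/4\}$ is given by (3.4).*

*(iii) In all cases $\beta_*\le\lambda(1)$ and $\beta_*^{\rm det,ad}\le\lambda(1)$.*

Since $D-\kappa>1$, the minimum in (2.1) is its first term for $p\le1/\alpha$, its second for $1/\alpha\le p\le D/(\alpha\kappa)$, and its third for larger $p$. This gives two corollaries under the same assumptions.

**Corollary 2.2 (Adaptivity helps).** *If $1/\alpha<p<d(1+k/\alpha)$, then $\beta_*^{\rm ad}>\max\{\beta_*,\beta_*^{\rm det,ad}\}$. In particular, this holds for $p=2$ and every $\alpha>1/2$.*

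**Corollary 2.3 (Sharpness of (1.1)).** *The rate $\beta_*^{\rm ad}$ equals the right-hand side of (1.1) if $p\ge4(1+k/\alpha)$. It is strictly smaller if $p<\frac{4d}{d+3}(1+k/\alpha)$. For even $\ell^*$ and $d\ge3$, the latter threshold is exact.*

## 3 An adaptive algorithm

**Outline.** Each $\psi\in\Sigma_n$ has a convex Lipschitz *control* whose curvature dominates that of $n^{-k}\psi$. A grid of $N$ points determines $n^{-k}\psi$ to accuracy $N^{-1/d}$. If the control is known to accuracy $r^2$, sampling according to its Monge–Ampère measure improves this to about $rN^{-1/d}$.

The control cannot be observed. However, every point at which a fitted network is wrong lies in a region that was undersampled. We find such points by random testing, choose a control that explains all of them, and double the sampling density wherever that control requires more. This is in the spirit of Clarkson's iterative reweighting [8]. The number of mistakes needed is governed by the entropy of the set of controls.

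### 3.1 Convex controls

Let $\pi:\mathbb R^d\to[0,1]^d$ be the projection, $\pi_i(x)=\sigma(x_i)-\sigma(x_i-1)$. We split each neuron of $\psi\circ\pi$ into a difference of convex functions, as in [19].

For the inputs, which form layer $0$, put $a_i^+=\sigma(x_i)$, $a_i^-=\sigma(x_i-1)$ and $P_i=1$. For a neuron $v$ with incoming weights $w_{vu}$ and bias $b_v$, put
$$g_v^\pm=\sum_u\big(w_{vu}^+a_u^\pm+w_{vu}^-a_u^\mp\big)+b_v^\pm,\qquad a_v^+=\max\{g_v^+,g_v^-\},\qquad a_v^-=g_v^-,$$
and $P_v=\sum_u|w_{vu}|P_u+|b_v|$. Then $g_v^+-g_v^-$ is the input of $v$, and $a_v^+-a_v^-$ is its activation. Define
$$\mathcal T_0=\{0,1,\sigma(x_i),\sigma(x_i-1):i\le d\},\qquad\mathcal T_{j+1}=\{\max\{F,F'\}:F,F'\in\operatorname{conv}\mathcal T_j\}.$$
These are increasing classes of convex $1$-Lipschitz functions with $0\le F(0)\le1$. By induction, $g_v^\pm\in P_v\operatorname{conv}\mathcal T_{j-1}$ and $a_v^\pm\in P_v\mathcal T_j$ for $v$ in layer $j$.

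Let $\deg v$ count the non-zero numbers among the $w_{vu}$ and $b_v$, so that $\sum_v\deg v\le n$. Let $S_i$ be the sum of $P_v$ over layer $2i$. Then $P_u\le S_i+1$ in layer $2i+1$, and hence $S_{i+1}\le n(S_i+1)$. It follows that
$$P_u\le Cn^i\ \text{ in layer }2i+1,\qquad P_v\le Cn^i\deg v\ \text{ in layer }2i+2.\tag{3.1}$$
In particular $\psi$ is $Cn^k$-Lipschitz on the cube, as already shown in [11]. The **control** of $\psi\in\Sigma_n$ is
$$F_\psi=n^{-k}(g^+_{\rm out}+g^-_{\rm out})\in C\operatorname{conv}\mathcal T_{\ell^*-1}.\tag{3.2}$$
Both functions $F_\psi\pm n^{-k}\psi\circ\pi$ are convex.

Let $n\ge3$ and $0<\eta\le1$. Rounding the non-zero weights toward zero, to multiples of $\eta n^{-C}$, changes $\psi$ and $F_\psi$ by at most $\eta$ on a fixed cube. Listing their positions and rounded values therefore describes both functions with
$$O(n\log(n/\eta))\text{ bits.}\tag{3.3}$$
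At coarse accuracy, far fewer bits are needed. Put
$$\gamma_0=0,\qquad\gamma_{j+1}=\frac{2d}{d+\min\{4-2\gamma_j,\,3-\gamma_j\}},\qquad\kappa_0=\frac d{2\gamma_{\ell^*-1}}.\tag{3.4}$$
If $0\le\gamma_j<\min\{2,d/2\}$ and $d\ge2$, the minimum in (3.4) exceeds $\max\{0,4-d\}$ and is at most $3$. By induction, $\frac{2d}{d+3}\le\gamma_j<\min\{2,d/2\}$ for all $j\ge1$. Hence $\max\{1,d/4\}<\kappa_0\le\frac{d+3}4$.

For the rest of Section 3, let $\kappa=\frac{d+3}4$ if $\ell^*$ is even and $d\ge3$, and let $\kappa=\kappa_0$ otherwise.

**Proposition 3.1 (Entropy of controls).** *For $n\ge3$ and $0<\eta\le1$, the class $\{F_\psi:\psi\in\Sigma_n\}$ is described to accuracy $\eta$, on any fixed cube, by $C\eta^{-d/(2\kappa)}\log^C(n/\eta)$ bits.*

The proof is given in Appendix A. For even depth and $d\ge3$ the exponent is $2d/(d+3)$, which is the entropy exponent of *shallow* networks [18]. The reason is that a network of depth $2k$ can only reach slopes of order $n^k$ by passing through a few neurons in every second layer.

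### 3.2 Sampling at the Monge–Ampère density

Call $G:\mathbb R^d\to\mathbb R$ *strongly convex* if $G-|x|^2/2$ is convex. Its Monge–Ampère measure $\mathrm{MA}_G(E)=|\partial G(E)|$ is a Borel measure [12, Chapter 1]. A *section of depth $\rho$* is a set $S=\{G<a\}$, where $a$ is affine and $\max(a-G)=\rho$. If the maximum is attained at $x_0$, then $S\subset B(x_0,\sqrt{2\rho})$.

**Lemma 3.2.** *Let $G$ be strongly convex and $\rho>0$.*

*(i) Every section $S$ of depth $\rho$ satisfies $|S|\,\mathrm{MA}_G(S)\ge c\rho^d$.*

*(ii) Suppose a finite set $X$ meets every section of depth $\rho$ that contains $x$. Then there are convex weights $(\mu_y)_{y\in X}$ with $\sum\mu_yy=x$ and $\sum\mu_yG(y)\le G(x)+\rho$.*

*Proof.* Part (i) is Alexandrov's estimate. By John's theorem, $S-S$ lies in a centered ellipsoid $E$ with $|E|\le C|S|$. Let $E^\circ$ be its polar and let $\xi\in\frac\rho2E^\circ$. The function $G(y)-a(y)-\xi\cdot(y-x_0)$ equals $-\rho$ at $x_0$ and is at least $-\rho/2$ on the boundary of $S$, so it has a minimum in $S$. Thus $\nabla a+\frac\rho2E^\circ\subset\partial G(S)$. Since $|E||E^\circ|$ depends only on $d$, (i) follows.

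If the conclusion of (ii) fails, the lower convex envelope of $G|_X$ exceeds $G(x)+\rho$ at $x$. Hence some affine $a_1$ satisfies $a_1\le G$ on $X$ and $a_1(x)>G(x)+\rho$. Let $a_0$ support $G$ at $x$, and put $a_t=(1-t)a_0+ta_1$. By continuity, $\max(a_t-G)=\rho$ for some $t\in(0,1)$. The section $\{G<a_t\}$ contains $x$ and misses $X$, a contradiction. ∎

Let $1/r\in\mathbb N$ and partition $[0,1]^d$ into cells $Q$ of side $r$. Let $Q^*$ and $Q^{**}$ be the closed cubes concentric with $Q$, of sides $7r$ and $13r$. They lie in $\Omega_0=[-6,7]^d$.

**Lemma 3.3.** *Let $0<\rho\le r^2$.*

*(i) For every cell $Q$ and every $\nu\ge r^d$, there is a set $X(Q,\nu)$ of at most $Cm\log(2m)$ points, where $m=\nu(r/\rho)^d$, with the following property. If $G$ is strongly convex, $G\pm\phi$ are convex, and $\mathrm{MA}_G(Q^*)\le\nu$, then*
$$\sup_Q|\phi|\le\max_{X(Q,\nu)}|\phi|+\rho.$$

*(ii) If $G,G'$ are strongly convex and $|G-G'|\le r^2$ on $\Omega_0$, then $\mathrm{MA}_G(Q^*)\le\mathrm{MA}_{G'}(Q^{**})$.*

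*Proof.* (i) Every convex body contains an ellipsoid of comparable volume, and ellipsoids have finite VC dimension. By the $\varepsilon$-net theorem [13], for $0<\varepsilon\le1$ some $C\varepsilon^{-1}\log(2/\varepsilon)$ points meet every open convex subset of $Q^*$ of volume at least $\varepsilon|Q^*|$. Let $X(Q,\nu)$ be such a set for $\varepsilon=c/m$, noting that $m\ge1$.

A section of depth $\rho$ containing $x\in Q$ has diameter at most $3r$, so it lies in $Q^*$. By Lemma 3.2(i) its volume is at least $c\rho^d/\nu$, so it meets $X(Q,\nu)$. Take the weights of Lemma 3.2(ii) and apply Jensen's inequality to $G\pm\phi$. This gives $|\phi(x)-\sum\mu_y\phi(y)|\le\rho$.

(ii) Let $x\in Q^*$ and $\xi\in\partial G(x)$. For $|y-x|=3r$ we have
$$G'(y)-G'(x)-\xi\cdot(y-x)\ge\tfrac92r^2-2r^2>0.$$
Thus $G'(y)-\xi\cdot y$ has its minimum in $B(x,3r)$, and $\xi\in\partial G'(Q^{**})$. ∎

### 3.3 Learning the density

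We use the following fact twice. Fix $q$ measurable subsets of $[0,1]^d$ and draw $N$ independent uniform points. The probability that some set of measure greater than $t$ contains no point is at most $qe^{-Nt}$. Integrating over $t$ gives
$$\mathbb E\,[\text{largest measure of a set containing no point}]\le\frac{1+\log q}N.\tag{3.5}$$

**Proposition 3.4.** *Let $n$ be large and $n\le N\le n^D$. There is a randomized method, using $\tilde O(N)$ samples in $O(\log N)$ batches, whose output $f_n$ satisfies, for every $f\in U$,*
$$\mathbb E\,\big|\{|f-f_n|>7n^{-\alpha}\}\big|\le\frac{C\log^CN}N\,\min\Big\{n,\Big(\frac{n^D}N\Big)^{1/\kappa}\Big\}.$$

*Proof.* By (3.3) there is a finite set $\Sigma_n'\subset\Sigma_n$, with $\log\#\Sigma_n'\le Cn\log n$, such that each $f\in U$ is within $2n^{-\alpha}$ of some $\psi\in\Sigma_n'$. Say that a network *fits* a set of points if it is within $2n^{-\alpha}$ of $f$ on that set. Whenever we choose from a finite set below, we take the first admissible element.

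If $N\le n^{D-\kappa}$, the minimum equals $n$. We draw $N$ uniform points and return an element of $\Sigma_n'$ that fits them. The claim follows from (3.5).

Now let $N>n^{D-\kappa}$. Put $\rho=n^{-\alpha-k}$ and $r=1/\lceil(n^D/N)^{1/d}\rceil$. Then $(r/\rho)^d\le N$. Also $r\ge1/(2n)$, so $\rho\le r^2$ for large $n$. Let
$$\mathcal G=\{F_{\psi'}+F_{\psi''}+|x|^2/2:\ \psi',\psi''\in\Sigma_n\}.$$
By Proposition 3.1, $\mathcal G$ has an $r^2$-net $\mathcal G'\subset\mathcal G$ on $\Omega_0$ with $\log\#\mathcal G'\le Cr^{-d/\kappa}\log^CN$. The cubes $Q^{**}$ have bounded overlap, and members of $\mathcal G$ have bounded subgradients on $\Omega_0$. Hence there is $C_0\ge1$ with
$$\sum_Q\mathrm{MA}_{G'}(Q^{**})\le C_0\qquad\text{for all }G'\in\mathcal G'.\tag{3.6}$$

Put $T=\lceil\log_2(C_0r^{-d})\rceil$, and give each cell the initial budget $\nu_Q=r^d$. For $t=1,\dots,2T+1$, perform the following steps.

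1. Sample $f$ on $\pi(\bigcup_QX(Q,\nu_Q))$ and choose $\psi_t\in\Sigma_n'$ that fits these points. Let $E_t=\{x\in[0,1]^d:|f(x)-\psi_t(x)|>7n^{-\alpha}\}$.
2. Sample $f$ at $N$ fresh uniform points. This reveals which of them lie in $E_t$.
3. For $G'\in\mathcal G'$, let $A(G')$ be the union of the cells with $\nu_Q<\mathrm{MA}_{G'}(Q^{**})$. Choose $G'$ such that $A_t:=A(G')$ contains all the fresh points that lie in $E_t$.
4. Double $\nu_Q$ for every $Q\subset A_t$.

The output $f_n$ is the pointwise median of the $\psi_t$.

*Step 3 is always possible.* Put $G=F_\psi+F_{\psi_t}+|x|^2/2$ and $\phi=n^{-k}(\psi-\psi_t)\circ\pi$. Then $G\pm\phi$ are convex, and $|\phi|\le4\rho$ on every $X(Q,\nu_Q)$. Take $G'\in\mathcal G'$ within $r^2$ of $G$. On a cell outside $A(G')$, Lemma 3.3 gives $|\phi|\le5\rho$, and hence $|f-\psi_t|\le7n^{-\alpha}$. Thus $E_t\subset A(G')$.

*Cost.* By (3.6), step 4 increases $\sum_Q\nu_Q$ by at most $C_0$. This sum therefore stays $O(\log N)$, and each round uses $O(N\log^2N)$ samples.

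*Error.* Given the earlier rounds, the sets $E_t\setminus A(G')$ are fixed, and the chosen one contains no fresh point. By (3.5),
$$\mathbb E|E_t\setminus A_t|\le CN^{-1}r^{-d/\kappa}\log^CN\le CN^{-1}(n^D/N)^{1/\kappa}\log^CN.$$
A budget is doubled only while it is below $C_0$, so each point lies in at most $T$ of the sets $A_t$. A point outside $\bigcup_t(E_t\setminus A_t)$ therefore lies in at most $T$ of the $2T+1$ sets $E_t$. At such a point the median is within $7n^{-\alpha}$ of $f$. Summing over $t$ proves the claim. ∎

### 3.4 Proof of the lower bounds in Theorem 2.1

Let $N$ be large. Put $n_j=2^j\lceil N^{1/D}\rceil$ for $0\le j\le J$, where $N/2<n_J\le N$. Let $u_0$ be the piecewise constant interpolant of $f$ on a grid of about $N$ points. Networks in $\Sigma_{n_0}$ are $Cn_0^k$-Lipschitz, so
$$\|f-u_0\|_\infty\le Cn_0^{-\alpha}+Cn_0^kN^{-1/d}\le C_1n_0^{-\alpha},$$
where we may take $C_1\ge7$. This settles the case $p=\infty$.

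For $p<\infty$, put $\epsilon_j=C_1n_j^{-\alpha}$ and compute $f_{n_1},\dots,f_{n_J}$ by Proposition 3.4. Let $u_j(x)$ be the point of $[u_{j-1}(x)-\epsilon_{j-1},\,u_{j-1}(x)+\epsilon_{j-1}]$ nearest to $f_{n_j}(x)$. The method returns $u_J$, at total cost $\tilde O(N)$.

Let $B_j=\{|f-f_{n_j}|>\epsilon_j\}$. Outside $B_1\cup\dots\cup B_j$, induction gives $|f-u_j|\le\epsilon_j$, because $f(x)$ lies in each of the intervals used. Moreover, $|u_J-u_{j-1}|\le C\epsilon_j$ everywhere. Considering the first $j$ with $x\in B_j$, we obtain
$$|f-u_J|\le\epsilon_J+C\sum_{j=1}^J\epsilon_j\mathbf 1_{B_j}.$$
By Jensen's inequality and Proposition 3.4,
$$\mathbb E\|f-u_J\|_{L^p}\le CN^{-\alpha}+C\log^CN\max_{N^{1/D}\le n\le N}n^{-\alpha}N^{-1/p}\min\{n,(n^D/N)^{1/\kappa}\}^{1/p}.$$
The logarithm of the maximized expression is piecewise affine in $\log n$, with one break at $n=N^{1/(D-\kappa)}$. Evaluating it at $n=N$, at the break, and at $n=N^{1/D}$ gives the three exponents in (2.1). Hence $\beta_*^{\rm ad}\ge\lambda(\kappa)\ge\lambda(\kappa_0)$. ∎

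## 4 Hardness results

**Outline.** As in [10, 11], the hard instances consist of bumps that are hidden from the samples. We show that a network of size $O(n)$ can carry $n$ bumps of slope $n^{k-\kappa/d}$. If the bumps sit on a shifted lattice, we can take $\kappa=1$. This defeats non-adaptive methods, but an adaptive method could learn the shift. To defeat adaptive methods we move each bump independently, at the price $\kappa=\frac{d+3}4$. Since samples are exact, all bumps must have exactly the same shape. Otherwise one bump might reveal the positions of the others.

### 4.1 Hidden bumps

Let $Q_{j,a}\subset[0,1]^d$, for $j\le m$ and $a\le K$, be disjoint open cubes with centers $y_{j,a}$. The cubes with a given $j$ form a *group*. Let $\Lambda$ be a continuous function such that $\Lambda(\cdot-y_{j,a})$ vanishes outside $Q_{j,a}$. For a set $Y$ of centers, put $f_Y=\sum_{y\in Y}\Lambda(\cdot-y)$.

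**Lemma 4.1.** *Let $K\ge100$ and $N\le mK/1000$, and put $e=m^{1/p}\|\Lambda\|_{L^p(\mathbb R^d)}$.*

*(a) Let $Y$ contain one center from each group, chosen independently and uniformly. If $f_Y\in U$ with probability at least $9/10$, then every randomized adaptive method of cost $N$ has error at least $e/8$.*

*(b) Suppose $f_Y\in U$ for every $a$ and every $Y\subset\{y_{1,a},\dots,y_{m,a}\}$. Then the same bound holds for randomized non-adaptive methods and for deterministic adaptive methods.*

*Proof.* Let $W$ be the number of groups on which the $L^p$ error is at least $\|\Lambda\|_{L^p}/2$. The total error is at least $\frac e2\cdot\frac Wm$.

(a) Fix $\omega$, and cut off the method after $\lfloor mK/100\rfloor$ samples. Say that a sample *opens* the cube containing it, and that a cube is *occupied* if its center lies in $Y$. The observed values are determined by which opened cubes are occupied. If the method has stopped, open one more cube in each group, namely one on which the output has the largest $L^p$ norm. In total, at most $mK/50$ cubes are opened.

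Consider a group whose occupied cube is still unopened. While fewer than $K/2$ of its cubes are open, the next one is occupied with conditional probability at most $2/K$. At most $m/25$ groups ever have $K/2$ or more open cubes. The expected number of occupied cubes that get opened is therefore at most $2m/25$.

If the method has stopped, every group with an unopened occupied cube counts toward $W$. Indeed, either the output has norm at most $\|\Lambda\|_{L^p}/2$ on the occupied cube, or it has at least that norm on the empty cube selected at the end.

Let $\bar N_\omega$ be the mean over $Y$ of the number of samples multiplied by $\mathbf 1_{f_Y\in U}$. By Markov's inequality,
$$\mathbb E_Y\big[\mathbf 1_{f_Y\in U}\|f_Y-A_\omega(f_Y)\|_{L^p}\big]\ge\frac e2\Big(1-\frac2{25}-\frac1{10}-\frac{100\bar N_\omega}{mK}\Big).$$
Averaging over $\omega$ and using $\mathbb E\bar N_\omega\le N$ proves (a).

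(b) Choose $a$ uniformly, and let $Y$ be a uniformly random subset of $\{y_{j,a}\}_j$. If $\bar N$ points are fixed, then on average at most $\bar N/K$ of the cubes $Q_{j,a}$ contain one. For each of the other cubes the output is independent of whether it is occupied, so its group counts toward $W$ with probability at least $1/2$. Thus $\mathbb EW\ge(m-\bar N/K)/2$. Averaging over $\omega$ proves the first claim.

Finally, run a deterministic adaptive method on $f=0$. For some $a$, at least $m/2$ of the cubes $Q_{j,a}$ are not sampled. Let $Y$ be the set of their centers. The method returns the same output for $0$ and $f_Y$, so its error is at least $\|f_Y\|_{L^p}/2\ge e/4$. ∎

### 4.2 Many steep bumps in one network

From now on $n$ is large, and in particular $\ell(n)=\ell^*$. Suppose $\psi$ has depth at most $\ell^*$ and at most $C_1n$ non-zero weights, all bounded by $1$, where $C_1\ge1$. Then
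$$\|\psi\|_{L^\infty(\mathbb R^d)}\le n^{-\alpha}\quad\Longrightarrow\quad C_1^{-\alpha}\psi\in U.\tag{4.1}$$
Indeed, the zero network is a sufficient approximation at sizes below $C_1n$, and the representation is exact at all larger sizes.

Put
$$R=n^{-1/d},\qquad\rho=n^{-\alpha-k},\qquad\delta=n^{-1-\alpha/2}.$$
Then $n\rho/\delta\le n^{-\alpha/2}$ and $n\delta=n^{-\alpha/2}$.

Call $Y\subset[0,1]^d$ *separated* if $\#Y\le n$ and its points are at least $R/2$ apart. Let $\theta$ be uniform on the unit sphere. For $d\ge2$ we have $\mathbb P(|\theta\cdot z|\le s)\le Cs/|z|$. Summing over a separated set in shells of width $R$ gives, for $x\in[-1,2]^d\setminus Y$,
$$\mathbb P\big(\operatorname{dist}(\theta\cdot x,\theta\cdot Y)\le s\big)\le Cs\Big(n+\frac1{\operatorname{dist}(x,Y)}\Big).\tag{4.2}$$

A *shallow network* is a sum $\sum_jc_j\sigma(\theta_j\cdot x-b_j)$ with $|\theta_j|=1$ and $|b_j|\le C$. Its *mass* is $\sum|c_j|$. We call it *light* if it has $O(n)$ terms and mass $O(1)$.

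**Lemma 4.2.** *Let $Y$ be separated and $1/n\le r\le1$. Suppose there are light networks $g_1,\dots,g_d$ with*
$$|g_i(x)|=r|x_i-y_i|\qquad\text{for all }y\in Y,\ x\in B(y,\delta).\tag{4.3}$$
*Put $\Lambda(x)=cn^k\sigma(\rho-r|x|_1)$, with a sufficiently small constant $c$. Then $\sum_{y\in Y}\Lambda(\cdot-y)\in U$.*

*Proof.* We may assume $Y\ne\emptyset$. We first find a set $\Theta$ of $O(1)$ directions such that
$$\operatorname{dist}(x,Y)>\delta\quad\Longrightarrow\quad\operatorname{dist}(\theta\cdot x,\theta\cdot Y)\ge2n\rho\ \text{ for some }\theta\in\Theta.\tag{4.4}$$
The coordinate directions handle $x\notin[-1,2]^d$. Take an $n\rho$-net of $[-1,2]^d$ with at most $Cn^D$ points, and consider a net point $x'$ with $\operatorname{dist}(x',Y)\ge\delta/2$. By (4.2), a random direction has $\operatorname{dist}(\theta\cdot x',\theta\cdot Y)\le3n\rho$ with probability at most $Cn^{-\alpha/2}$. By a union bound, there are $\lfloor2D/\alpha\rfloor+1$ directions such that, for each of these net points, one of them gives distance greater than $3n\rho$. This proves (4.4).

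Put $m_\theta(x)=\sigma(\operatorname{dist}(\theta\cdot x,\theta\cdot Y)-n\rho)$ and
$$\psi=n^{k-1}\sigma\Big(n\rho-\sum_in|g_i|-\sum_{\theta\in\Theta}m_\theta\Big).$$
By (4.4), $\psi$ vanishes outside the balls $B(y,\delta)$. Inside such a ball, (4.3) shows that it vanishes unless $|x-y|_1\le\rho/r\le n\rho$, and in that case all $m_\theta(x)$ are zero. Hence $\psi(x)=\sum_yn^k\sigma(\rho-r|x-y|_1)$, and $\|\psi\|_\infty=n^{-\alpha}$.

It remains to count weights. The functions $ng_i$ and $\operatorname{dist}(\theta\cdot x,\theta\cdot Y)$ are shallow networks with $O(n)$ terms and mass $O(n)$. After rescaling and duplicating neurons, they use $O(n)$ weights bounded by $1$. The second layer consists of the $O(1)$ neurons $\sigma(\pm ng_i)$ and $m_\theta$. The third holds $n$ copies of the outer ReLU, and the fourth adds them. Each further pair of layers multiplies this non-negative signal by $n$, by copying and adding. Thus $\psi$ has depth $2k$ and $O(n)$ weights, and (4.1) applies. ∎

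Now let $1/R$ be an integer, let $\kappa\in\{1,\frac{d+3}4\}$, and put $r=R^\kappa$ and $h=\rho/r$. Divide $[0,1]^d$ into $n$ cells of side $R$. In cell $j$, divide the concentric cube of side $R/2$ into $K=\lfloor R/(4h)\rfloor^d$ equal cubes $Q_{j,a}$, labeled in the same way in every cell. Their sides lie in $[2h,4h]$, and
$$nK\asymp h^{-d}=n^{D-\kappa}.\tag{4.5}$$
In particular $K\to\infty$. A set with at most one center from each group is separated.

**Lemma 4.3 (Independent positions).** *Let $\kappa=\frac{d+3}4$, and let $Y$ contain one independent uniform center from each group. With probability tending to $1$ as $n\to\infty$, there are light networks satisfying (4.3).*

The proof is given in Appendix B.

### 4.3 Proof of the upper bounds in Theorem 2.1

We treat the three terms of (2.1) in turn.

*The first term.* Divide each of the $n$ cells of side $R$ into $K=10^d$ equal cubes. Put $A=20n^{-\alpha}/R$ and $\Lambda(x)=c\,\sigma(n^{-\alpha}-A|x|_1)$. Each coordinate of a center takes one of $10/R$ values $t$. Two layers compute all the functions $A|x_i-t|$ with $O(R^{-2})=O(n)$ bounded weights. A third layer forms the $n$ bumps, and a fourth adds them. By (4.1) and Lemma 4.1(a), cost $N\asymp n$ leaves an error of at least $cn^{-\alpha}$. Hence $\beta_*^{\rm ad}\le\alpha$.

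*The second term.* Take the groups of (4.5) and the function $\Lambda$ of Lemma 4.2. For $N=\lfloor nK/1000\rfloor$, the quantity in Lemma 4.1 is
$$e\asymp n^{-\alpha}(nh^d)^{1/p}\asymp N^{-\frac1p-\frac{\alpha-1/p}{D-\kappa}}.$$
For $\kappa=\frac{d+3}4$, Lemmas 4.2 and 4.3 verify the hypothesis of Lemma 4.1(a).

For $\kappa=1$ and fixed $a$, the centers $y_{j,a}$ lie on a lattice $t+R\mathbb Z^d$. On $[0,1]^d$, the function $g_i(x)=R\operatorname{dist}(x_i-t_i,R\mathbb Z)$ has $O(1/R)$ kinks of size $2R$, so it agrees with a light network there. It satisfies (4.3) for every subset of these centers. Thus Lemma 4.1(b) applies.

*The third term.* This is the single bump of [10]. Apply Lemma 4.2 with $Y=\{y\}$, $r=1$ and $g_i=x_i-y_i$. Then apply Lemma 4.1(a) with $m=1$ and $K=\lfloor1/(2\rho)\rfloor^d\asymp n^D$. Cost $N\asymp n^D$ leaves an error of at least $cN^{-1/p-\alpha/D}$.

The first and third bounds hold for all methods. Combining them with the two cases of the second bound gives the upper bounds in (i)–(iii). This completes the proof of Theorem 2.1. ∎

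## 5 Discussion and Conclusion

On approximation spaces of bounded depth, the size of the theory-to-practice gap depends on how the data are collected. Randomization is needed to find some of the hidden features of the target, and adaptivity is needed to exploit the correlations that bounded weights impose on their positions. A logarithmic number of batches suffices, since the scales in Section 3.4 can be run in parallel.

The gain is a power of $N$, but a small one. Using the first, non-adaptive case of Proposition 3.4 at every scale shows that $\beta_*\ge\lambda(0)$. Hence the rates differ by at most $\alpha(d+3)/(4D^2)$, and they coincide for $p\le1/\alpha$ and for $p=\infty$. The gain disappears as $d\to\infty$, which is consistent with the bound $1/p$ for operator learning in [10]. Our method searches over large finite nets, and we make no claim about its running time.

We have not determined $\beta_*^{\rm ad}$ in the range $1/\alpha<p<D/(\alpha\kappa_0)$ when $\ell^*$ is odd or $d=2$. For odd depth, fully connected networks of width $\sqrt n$ already have slopes of order $n^k$, so the argument of Appendix A.2 does not apply. It would be interesting to know whether the adaptive rate really depends on the parity of the depth. The case $\ell^*=3$ is also open.

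## Appendix A. Proof of Proposition 3.1

### A.1 Interpolation on an adapted mesh

We describe a convex function by its values on a mesh, together with a random sample of the terms that make up its interpolation error. The mesh follows Bronshtein and Ivanov [7]. The use of local corrections to reduce the variance of a random sample is familiar from the approximation of zonoids [5].

**Lemma A.1.** *For every cube $\Omega$ there is a cube $\Omega'\supset\Omega$ with the following property. For each $M\ge1$ there is a family of at most $e^{CM}$ operators*
$$H\phi(x)=\sum_{y\in X}\mu_y(x)\phi(y)-\phi(x),\qquad x\in\Omega,$$
*each with convex weights $\mu_y(x)$ and a set $X\subset\Omega'$ of at most $CM$ nodes, such that every convex $1$-Lipschitz function $F$ on $\mathbb R^d$ satisfies*

*(i) $0\le HF\le CM^{-1/d}$ for every $H$ in the family;*

*(ii) $HF\le CM^{-2/d}$ for some $H$ in the family.*

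*Proof.* Fix a convex $1$-Lipschitz $F_0$, and put $G=F_0+|x|^2/2$, $s=M^{-1/d}$ and $\rho=2ds^2$. For $z\in s\mathbb Z^d$ within distance $1+3\sqrt d$ of $\Omega$, let $x_z$ minimize $G(y)-z\cdot y$. Then $|x_z-z|\le1$. Let $X$ be the set of these points.

Let $\{G<a\}$ be a section of depth $\rho$ that meets $\Omega$, with deepest point $x_0$, and put $\xi=\nabla a$. Since $|\xi-x_0|\le1$, one of our grid points satisfies $|z-\xi|\le\sqrt d\,s$. Strong convexity gives $|x_z-x_0|\le|z-\xi|$. As $z-\xi$ is a subgradient of $G-a$ at $x_z$,
$$(G-a)(x_z)\le-\rho+(z-\xi)\cdot(x_z-x_0)\le-\rho+ds^2<0.$$
Thus $X$ meets the section, and Lemma 3.2(ii) provides weights with barycenter $x$ and $HG\le\rho$.

Since $H$ is non-negative on convex functions, we obtain $HF_0\le\rho$ and $\sum_y\mu_y(x)|y-x|^2\le2\rho$. The latter inequality gives (i).

By Bronshtein's theorem [6], the convex $1$-Lipschitz functions that vanish at a fixed point have an $M^{-2/d}$-net on $\Omega'$ with at most $e^{CM}$ elements. Let $F_0$ range over this net. Since $H$ annihilates constants and has norm at most $2$, (ii) follows. ∎

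To describe a Lipschitz function $F$ on $\Omega$, it now suffices to give $H$, the rounded values of $F$ on $X$, and an approximation of $HF$ on a fine grid.

### A.2 Even depth

Let $\ell^*=2k$, $d\ge3$ and $1\le B\le n$. Put $\epsilon=B^{-1/2-3/(2d)}\log n$, so that $\epsilon\ge1/B\ge1/n$. We prove the following claim by induction on $i$:

*On every fixed cube, $O(B\log n)$ bits describe all the functions $n^{-i}g_v^\pm$ and $n^{-i}a_v^\pm$ of layer $2i$ simultaneously, to accuracy $C\epsilon$.*

In layer $0$ there are only the known functions $a_i^\pm$. For the induction step it suffices to treat $g_v^\pm$. Fix $v$ in layer $2i+2$ and one of the two signs. Then
$$n^{-i-1}g_v^\pm=\frac1n\sum_{u:\,w_{vu}\ne0}\varphi_u+O(1/n),$$
where $\varphi_u$ is $|w_{vu}|n^{-i}$ times $a_u^+$ or $a_u^-$. By (3.1), each $\varphi_u$ is convex, $C$-Lipschitz and bounded by $C$ on $\Omega'$.

Put $M_v=B\deg(v)/n$, so that $\sum_vM_v\le B$. If $M_v<1$, the function is $O(1/B)$ and we replace it by zero. Otherwise, apply Lemma A.1 with $M=M_v$ to $(C\deg v)^{-1}\sum_u\varphi_u$. This gives an operator $H$ with
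$$0\le H\varphi_u\le CM_v^{-1/d},\qquad\sum_uH\varphi_u\le C\deg(v)M_v^{-2/d}.$$
Record $v$, $H$, and the values of $\frac1n\sum_u\varphi_u$ at the nodes to accuracy $1/n$. For all $v$ and both signs, this takes $O(B\log n)$ bits.

It remains to approximate $\frac1n\sum_uH\varphi_u$ on a grid of mesh $1/n$. Choose one random subset $S$ of layer $2i+1$, common to all $v$, by including each neuron independently with probability $B/n$. Set $\varphi_u=0$ if $w_{vu}=0$, and put
$$Z(x)=\frac1B\sum_{u\in S}H\varphi_u(x).$$
This estimator has the required mean, and its summands are at most $C/B$. Its variance is at most
$$\frac1{Bn}\sum_u(H\varphi_u(x))^2\le CB^{-2}M_v^{1-3/d}\le CB^{-1-3/d},$$
where we used $M_v\le B$ and $d\ge3$. By Bernstein's inequality, with probability at least $3/4$, $Z(x)$ is within $C\epsilon$ of its mean for all $v$ with $M_v\ge1$, both signs, and all grid points.

The non-zero weights entering or leaving $S$, together with the biases of $S$, number at most $B$ in expectation. With probability at least $3/4$, there are at most $4B$ of them. Fix a set $S$ with both properties, and record these weights to accuracy $1/n$. This takes $O(B\log n)$ bits.

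By the induction hypothesis on $\Omega'$, each $\varphi_u$ with $u\in S$ is now known there within $C\epsilon\deg u$. Hence $Z$ is known within $CB^{-1}\epsilon\sum_{u\in S}\deg u\le C\epsilon$. This completes the induction.

For networks of depth $2k$, the case $i=k$ describes $F_\psi$. For smaller depth, (3.1) gives $F_\psi=O(1/n)$. Given $\eta$, choose $B=(C\eta^{-1}\log n)^{2d/(d+3)}$. If $B\le n$, the claim proves the proposition with $\kappa=\frac{d+3}4$. If $B>n$, it follows from (3.3). ∎

### A.3 Arbitrary depth

Say that a class has *exponent $\gamma$* if, on every fixed cube, it is described to accuracy $\eta$ by $\tilde O(\eta^{-\gamma})$ bits. By (3.2), it suffices to show that $\operatorname{conv}\mathcal T_j$ has exponent $\gamma_j$. This is clear for $j=0$.

Suppose it holds for $j$. Then $\mathcal T=\mathcal T_{j+1}$ also has exponent $\gamma=\gamma_j$. We combine Lemma A.1 with the multiscale sampling argument for convex hulls [2]. Put $M=\eta^{-\gamma_{j+1}}$ and $s=M^{-2/d}\ge\eta$.

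Write $F\in\operatorname{conv}\mathcal T$ as $F=\mathbb Eg$, with $g$ random in $\mathcal T$. Choose $H$ with $HF\le Cs$. Recording $H$ and the node values of $F$ takes $\tilde O(M)$ bits.

For $t=\eta,2\eta,4\eta,\dots$, let $g_t\in\mathcal T$ be the point nearest to $g$ in a minimal $t$-net on $\Omega'$, and put $u_t=\sigma(Hg_t-2t)$. Then
$$\max\{0,Hg-4t\}\le u_t\le Hg,$$
and $u_t=0$ for $t\ge C\sqrt s$ by Lemma A.1(i). The increments $\Delta_t=u_t-u_{2t}$ therefore satisfy
$$|\Delta_t|\le\min\{8t,Hg\},\qquad\mathbb E\Delta_t^2\le Ct\min\{t,s\},\qquad\Big|HF-\sum_t\mathbb E\Delta_t\Big|\le4\eta.$$

By Bernstein's inequality, some average of $\tilde O(t\min\{t,s\}\eta^{-2})$ realizations of $\Delta_t$ is within $\eta$ of $\mathbb E\Delta_t$ on a grid of mesh $\eta$. Each realization is specified by $\tilde O(t^{-\gamma})$ bits. With $\zeta=\min\{4-2\gamma,3-\gamma\}$, we have
$$\eta^{-2}\max_{t\le C\sqrt s}t^{1-\gamma}\min\{t,s\}\le C\eta^{-2}s^{\zeta/2}=CM,$$
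where the equality is (3.4). Thus $\tilde O(M)$ bits describe $F$ to accuracy $O(\eta\log(2/\eta))$. Rescaling $\eta$ completes the induction. ∎

## Appendix B. Proof of Lemma 4.3

The *jet* of a function is the vector of its values and gradients on $Y$, an element of $\mathbb R^{(d+1)n}$. Call a shallow network *flat* if it is affine on every ball $B(y,\delta)$ with $y\in Y$. Fix $i$. It suffices to find a flat light network with value $0$ and gradient $\pm re_i$ at every $y\in Y$.

**Step 1: a light network with the correct jet.** Put $s(x)=r\operatorname{dist}(x_i-t,r\mathbb Z)$, with $t$ chosen so that no kink meets $Y$. On $[0,1]^d$ this is a shallow network of mass $O(1)$. It satisfies $0\le s\le r^2$, and $\nabla s=\pm re_i$ on $Y$.

Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $B(0,1/5)$. Put
$$\tau(x)=\sum_{y\in Y}s(y)\,\chi\Big(\frac{x-y}R\Big).$$
Then $s-\tau$ has the required jet. The summands have disjoint supports, so $\|\tau\|_{H^j}\le Cr^2R^{-j}$ for integers $j$. By interpolation and $r=R^{(d+3)/4}$,
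$$\|\tau\|_{H^{(d+3)/2}}\le C.$$

We now use the embedding of this Sobolev space into the variation space of shallow networks [17], in the following explicit form. Fourier inversion in polar coordinates gives
$$\tau(x)=\int_{S^{d-1}}\phi_\theta(\theta\cdot x)\,d\theta,\qquad\phi_\theta(b)=c_d\int_{\mathbb R}|z|^{d-1}\hat\tau(z\theta)e^{\mathrm izb}\,dz.$$
By Plancherel's theorem, $\int\|\phi_\theta''\|_{L^2}^2\,d\theta=C\int|\xi|^{d+3}|\hat\tau(\xi)|^2d\xi\le C$. By Taylor's formula, $\tau$ agrees on $[0,1]^d$ with an affine function plus
$$\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}\phi_\theta''(b)\,\sigma(\theta\cdot x-b)\,db\,d\theta.$$
The density $\phi_\theta''(b)$ has $L^1$ norm $O(1)$ on this domain, by the Cauchy–Schwarz inequality. The affine function is therefore bounded on the cube, so there it is a combination of $\sigma(x_1+1),\dots,\sigma(x_d+1),\sigma(x_1+2)$ of mass $O(1)$.

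Consequently, the jet of $s-\tau$ is an integral of jets of single neurons against a measure of total variation $O(1)$. This measure is carried by neurons whose kinks miss $Y$. By Carathéodory's theorem, a network of mass $O(1)$ with at most $(d+1)n+1$ such neurons has the same jet.

**Step 2: general position.** Fix an integer $q>d(2+\alpha)/\alpha$. We claim that, with probability tending to $1$,
$$\#\{y\in Y:|\theta\cdot y-b|\le4q\delta\}<q\qquad\text{for all }|\theta|=1,\ b\in\mathbb R.\tag{B.1}$$
The cubes $Q_{j,a}$ have diameter at most $\delta$. For a fixed slab of width $C\delta$, the probabilities that the individual points of $Y$ lie in it therefore sum to at most $Cn\delta$. By independence, the slab contains $q$ points with probability at most $(Cn\delta)^q$. On $[0,1]^d$, each slab in (B.1) lies in one of $C\delta^{-d}$ fixed slabs of width $C\delta$. Since $\delta^{-d}(n\delta)^q\to0$, the claim follows.

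**Step 3: moving the kinks.** Assume (B.1). We replace each neuron $\sigma(\theta\cdot x-b)$ from Step 1 by a flat network that has the same jet, $O(1)$ terms and mass $O(1)$. This will prove the lemma.

By (B.1), there are $b_-\in[b-2q\delta,b)$ and $b_+\in(b,b+2q\delta]$ at distance greater than $\delta$ from $\theta\cdot Y$. Write $b=\mu b_-+(1-\mu)b_+$. The network
$$\mu\,\sigma(\theta\cdot x-b_-)+(1-\mu)\,\sigma(\theta\cdot x-b_+)$$
is flat, and it agrees with the original neuron unless $b_-<\theta\cdot x<b_+$. Its jet is thus wrong at fewer than $q$ points. At each of them the value is wrong by $O(\delta)$, and the gradient by at most $1$.

Fix such a point $y$. Apply (4.2) to $Y\setminus\{y\}$. A random direction $\omega$ satisfies $|\omega\cdot(y'-y)|>3\delta$ for all other $y'\in Y$, with probability $1-O(n\delta)$. By a random rotation, there is an orthonormal basis of such directions.

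For a direction $\omega$ in this basis, let $\phi$ be the continuous function that equals $a+a't$ on $[-\delta,\delta]$, vanishes outside $(-2\delta,2\delta)$, and is affine in between. Then $\phi(\omega\cdot(x-y))$ is a flat network with four terms and mass $O(|a|/\delta+|a'|)$. It has value $a$ and gradient $a'\omega$ at $y$, and it vanishes on all the other balls. A sum of $d$ such networks corrects the jet at $y$ with mass $O(1)$. Doing this at each of the fewer than $q$ points completes the replacement. ∎
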